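\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Optimally Lifted Convex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifting compresses a convex quadratic program (QP) by merging variables that may be taken equal at an optimum. Mladenov, Kleinhans and Kersting proved that the classes of an equitable partition can be merged. We replace both of their hypotheses by weaker ones. The new hypotheses are necessary and sufficient for a partition to be \emph{robust}, that is, to preserve the optimal value under every class-constant change of the linear cost. Every closed convex program has a unique coarsest robust partition, and it can have one class when all equitable partitions have $n$. For QPs with a common box and a fixed number of equations we compute it in near-linear time. For arbitrary linear inequalities we give a polynomial-time algorithm that is never worse than color refinement and is optimal for all linear programs and all QPs over nondegenerate polyhedra. Some such restriction is needed: robustness is coNP-complete, and the least number of classes is NP-hard to approximate within $n^{1-\varepsilon}$.
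\end{abstract}

\section{Introduction}

Many learning tasks, from support vector machines (SVMs) to shape-constrained regression, are convex quadratic programs. When the data are structured, whole groups of variables often agree at an optimum, and a solver that knows these groups needs only one variable for each. This is the idea of lifting. The main theorem of \citet{mkk} supplies such groups: every equitable partition of a convex QP is a lifting partition. The coarsest one is found quickly by color refinement.

Equitability, however, is only a sufficient condition, and it depends on how the program is written. Rescaling a constraint can destroy it, and so can translating the training data of an SVM, although neither changes the optimization problem. The theorem also proves more than it states. Its hypotheses survive when a vector that is constant on the classes is added to the linear cost, so the partition lifts a whole family of programs. We call partitions with this property robust. Which partitions are robust, and can the best one be found?

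We answer both questions. First, we characterize robustness by two conditions that relax the two hypotheses of \citet{mkk}, and we show that a unique coarsest robust partition exists, even for nonsmooth convex programs (Thm.~\ref{thm:main}). Second, for programs with bounds and $k$ equations, we show that robustness is equitability of a projected matrix (Thm.~\ref{thm:std}). The best partition that respects the bounds then costs $O((k+1)^2(\operatorname{nnz}(Q)+n)\log^2 n)$ operations, where $\operatorname{nnz}(Q)$ counts the nonzeros of the quadratic term (Thm.~\ref{thm:fast}). Third, for arbitrary linear inequalities we give a polynomial-time algorithm that is optimal under any one of three conditions (Thm.~\ref{thm:poly}). Finally, we prove that no polynomial-time algorithm comes close to the optimum on all QPs unless $\mathrm{P}=\mathrm{NP}$ (Thm.~\ref{thm:hard}).

The next two sections cover prior art and the necessary background. The results and their proofs follow, and two further examples precede the conclusions.

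\section{Prior Art}

\citet{grohe} showed that equitable partitions lift linear programs (LPs), and \citet{mkk} extended this to convex QPs. The most general successor we know is due to \citet{zhu}, whose reduction colorings lift differentiable convex programs. They require, among other things, equal partial derivatives of the objective within each class. For LPs, \citet{hulst} extended color refinement to reflections. All of these are sufficient conditions on a given formulation. Closest to our treatment of equations is the work of \citet{pp} on conic programs with linear objectives. They compute the smallest subspace whose orthogonal projection is unital and preserves the cone and the primal and dual affine sets. For $Q=0$ and $x\ge0$, the conditions of our Thm.~\ref{thm:std} are theirs, specialized to partitions. What we add there is necessity, nonlinear objectives and the running time.

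Several of our tools come from elsewhere. That a projection does not increase a convex function is the classical criterion for its range to be invariant under the gradient flow \citep{brezis,barthelemy}. Condition (b$'$) below is the usual Farkas certificate for the invariance of a polyhedron, see \citep{blanchini}. Restricting multipliers to affine functions follows the affine decision rules of \citet{bental} and the containment certificates of \citet{sadraddini}. Our hardness proof is modeled on the hardness of polytope containment \citep{freund}. The fast algorithm uses the smaller-half rule of \citet{hopcroft}, as color refinement does, and refinement by random elements of a subspace is used in the conic setting, see \citep{brosch}.

\section{Robust Lifting of Convex Quadratic Programs}

A {\bf convex program} minimizes a function $J$ over a nonempty set $\cD\subseteq\R^n$, where $n\ge2$. Let $f$ equal $J$ on $\cD$ and $+\infty$ elsewhere. We always assume that $f$ is convex and closed, i.e., lower semicontinuous. A {\bf convex QP} $(Q,c,A,b)$ has $J(x)=x^TQx+c^Tx$ with $Q$ symmetric positive semidefinite, and $\cD=\{x:Ax\le b\}$. The rows of $A$ are $a_1^T,\dots,a_m^T$.

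For a partition $\cP$ of the variables, $|\cP|$ is its number of classes and $\R_\cP$ is the space of vectors that are constant on each class. The {\bf partition matrix} $X^\cP$ averages over the classes, so it is the orthogonal projection onto $\R_\cP$. We call $\cP$ a {\bf lifting partition} if $\R_\cP$ contains an optimal solution whenever one exists. It is {\bf equitable} for a symmetric matrix $M$ if $X^\cP M=MX^\cP$, or equivalently $M\R_\cP\subseteq\R_\cP$. It is equitable for a QP if
\begin{itemize}
\item[(a)] $X^\cP Q=QX^\cP$ and $X^\cP c=c$, and
\item[(b)] $X^\cQ A=AX^\cP$ and $X^\cQ b=b$ for some partition $\cQ$ of the constraints.
\end{itemize}
Theorem~1 of \citet{mkk} says that (a) and (b) make $\cP$ a lifting partition.

The lifting partitions of a single program with a unique optimum are simply those on whose classes the optimum is constant. A structural converse must therefore concern the family of programs that (a) and (b) actually lift. We call $\cP$ {\bf robust} if
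\[
\inf_{x\in\R_\cP}\big(f(x)+d^Tx\big)=\inf_{x\in\R^n}\big(f(x)+d^Tx\big)\qquad\text{for all }d\in\R_\cP ,
\]
with infinite values allowed. For a QP with bounded $\cD$ or positive definite $Q$, this says exactly that $\cP$ is a lifting partition of $(Q,c+d,A,b)$ for all $d\in\R_\cP$. Robustness depends only on $f$, not on the description of $\cD$.

\begin{example}
Our running example is isotonic regression: minimize $\|x\|^2-2t^Tx$ subject to $x_1\le\dots\le x_n$, with targets $t_1>\dots>t_n$. The entries of $c=-2t$ are distinct. Hence only the partition into singletons satisfies (a), or the derivative condition of \citet{zhu}, however the constraints are written. We will see that the partition with one class is robust.
\end{example}

A partition $\cP'$ {\bf refines} $\cP$ if $\R_\cP\subseteq\R_{\cP'}$. To {\bf split} $\cP$ by a vector $v$ is to subdivide each class according to the entries of $v$. If $\cP'$ refines $\cP$ and $v\in\R_{\cP'}$, then $\cP'$ also refines the result. Suitable vectors $v$ will come from the {\bf least-norm principle}: if an orthogonal projection maps a nonempty closed convex set into itself, then it fixes the point of least norm of that set. Indeed, this point is unique, and the projection does not increase norms.

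We also use three standard results. By the affine {\bf Farkas lemma}, an affine function is nonnegative on a nonempty polyhedron $\{x:Ax\le b\}$ if and only if it equals $\nu_0+\nu^T(b-Ax)$ with $\nu_0\ge0$ and $\nu\ge0$ \citep{schrijver}. By the {\bf Fenchel--Moreau theorem}, a closed proper convex function $\phi$ on a Euclidean space satisfies $\phi(z)=\sup_d[\inf_y(\phi(y)+d^Ty)-d^Tz]$ \citep{rockafellar}. Lastly, rational convex QPs can be solved exactly in polynomial time \citep{ktk}.

\section{Optimal Lifting of Convex Quadratic Programs}

We first characterize robustness. We then compute the coarsest robust partition, for equations and for inequalities in turn, and end with the limits of efficient computation.

\head{Robust Partitions of Quadratic Programs:}
When $\cD=\{x:Ax\le b\}$, we attach to $\cP$ the lifted feasible set, the constraints that are tight on it, and the cone they generate:
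\[
Z=\cD\cap\R_\cP,\qquad T=\{i: a_i^Tz=b_i\text{ for all }z\in Z\},\qquad K=\Big\{\sum_{i\in T}\lambda_ia_i:\lambda\ge0\Big\}.
\]

\begin{theorem}\label{thm:main}
For a convex program and a partition $\cP$ with $X=X^\cP$, the following are equivalent, and they imply that $\cP$ is a lifting partition.
\begin{itemize}
\item[(i)] $\cP$ is robust.
\item[(ii)] $f(Xx)\le f(x)$ for all $x$.
\end{itemize}
If $\cD=\{x:Ax\le b\}$ and $J$ is convex and continuously differentiable on $\R^n$, in particular for a convex QP, they hold if and only if
\begin{itemize}
\item[(a$'$)] $(X-I)\nabla J(z)\in K$ for all $z\in Z$, and
\item[(b$'$)] $YA=AX$ and $Yb\le b$ for some entrywise nonnegative matrix $Y$.
\end{itemize}
Moreover, for every convex program and every partition $\cP_0$, there is a unique robust refinement $\cP^*$ of $\cP_0$ that is refined by all robust refinements of $\cP_0$.
\end{theorem}

\begin{proof}
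({\bf (i) is equivalent to (ii)}): For $d\in\R_\cP$ we have $d^TXx=d^Tx$. So (ii) implies (i), and it also shows that $X$ maps optimal solutions to optimal solutions. Now assume (i). Taking $d=0$ shows that $f$ is finite somewhere on $\R_\cP$. The Fenchel--Moreau theorem on $\R_\cP$, followed by (i), gives
\[
f(Xx)=\sup_{d\in\R_\cP}\Big[\inf_{y\in\R_\cP}\big(f(y)+d^Ty\big)-d^TXx\Big]\le\sup_{d\in\R_\cP}\big[f(x)+d^Tx-d^TXx\big]=f(x).
\]

({\bf (ii) is equivalent to (a$'$) and (b$'$)}): The Farkas lemma, applied to each function $b_i-a_i^TXx$, shows that (b$'$) is equivalent to $X\cD\subseteq\cD$. This inclusion also follows from (ii), so we may assume it. Then $Z=X\cD$ is nonempty. At a point $z^\circ$ in the relative interior of $Z$, the tight constraints are exactly those in $T$. The Farkas lemma therefore gives
\begin{equation}\label{eq:normal}
K=\{v: v^T(x-z^\circ)\le0\text{ for all }x\in\cD\}.
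\end{equation}

Assume (a$'$). Let $x\in\cD$ and $z=Xx$, and write $(X-I)\nabla J(z)=\sum_{i\in T}\lambda_ia_i$ with $\lambda\ge0$. By convexity and $X(x-z)=0$,
\[
J(x)-J(z)\ge\nabla J(z)^T(I-X)(x-z)=\sum_{i\in T}\lambda_i(b_i-a_i^Tx)\ge0 ,
\]
which is (ii). Conversely, assume (ii). For $x\in\cD$ put $x_\theta=z^\circ+\theta(x-z^\circ)$. The function $\theta\mapsto J(Xx_\theta)-J(x_\theta)$ is nonpositive on $[0,1]$ and vanishes at $0$. Its derivative at $0$, which is $\nabla J(z^\circ)^T(X-I)(x-z^\circ)$, is thus nonpositive. By \eqref{eq:normal}, $(X-I)\nabla J(z^\circ)\in K$. The relative interior is dense in $Z$ and $K$ is closed, so (a$'$) follows.

({\bf coarsest partition}): Start with $\cP=\cP_0$. We maintain that every robust refinement $\cP'$ of $\cP_0$ refines $\cP$. If $\cP$ is not robust, choose $x$ with $f(Xx)>f(x)$ and let
\[
F=\{y: Xy=Xx,\ f(y)\le f(x)\}.
\]
This set is nonempty, closed and convex. It misses $\R_\cP$, since its only possible point there is $Xx$. As $XX^{\cP'}=X$, statement (ii) for $\cP'$ gives $X^{\cP'}F\subseteq F$. So the least-norm point of $F$ lies in $\R_{\cP'}$ for every $\cP'$, but not in $\R_\cP$. Splitting by it adds a class and keeps the invariant. After at most $n-1$ splits $\cP$ is robust, and it is the required $\cP^*$. Two such partitions refine each other, so they coincide.
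\end{proof}

Conditions (a) and (b) are the special case in which $(X-I)\nabla J$ vanishes on all of $\R_\cP$ and $Y$ is a partition matrix with $Yb=b$. \citet{zhu} prove their theorem by establishing (ii), so their reduction colorings are robust as well. Unless stated otherwise, $\cP_0$ has a single class. Then $\cP^*$ is at least as coarse as the partitions of both earlier theorems. More generally, no criterion for preserving the optimal value that is unaffected by class-constant changes of the cost can merge more variables than $\cP^*$ does.

\begin{example}
In the running example let $\cP$ have one class. Then $AX=0$ and $b=0$, so $Y=0$ satisfies (b$'$). All constraints $a_i^Tx=x_i-x_{i+1}\le0$ are tight on $Z$. With $\bar t$ the mean of $t$,
\[
(X-I)\nabla J(z)=2(t-\bar t\one)=\sum_{i<n}\lambda_ia_i,\qquad\lambda_i=2\sum_{j\le i}(t_j-\bar t)\ge0 .
\]
So (a$'$) holds, and the $n$ variables are compressed to one.
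\end{example}

\head{Geometry of Standard-Form QPs:}
A program is in {\bf standard form} if $\cD=\{x:Ex=e,\ l\le x\le u\}$, where $E$ has $k$ linearly independent rows, the bounds may be infinite, and some feasible point satisfies all bounds strictly. If there is no such point, then some variables equal one of their bounds throughout $\cD$ and can be eliminated first. Like \citet{zhu}, we merge here only variables with the same bounds, so $\cP_0$ groups the variables by $(l_i,u_i)$. This is no restriction for $x\ge0$ or for a common box. Define
\[
W=E^T(EE^T)^{-1},\qquad \Pi=I-WE,\qquad x^0=We .
\]
Thus $\Pi$ is the orthogonal projection onto $L=\ker E$, and $x^0$ is the least-norm solution of $Ex=e$.

\begin{theorem}\label{thm:std}
Consider a program in standard form with $J$ convex and continuously differentiable on $\R^n$. A refinement $\cP$ of $\cP_0$ is robust if and only if
\begin{equation}\label{eq:std}
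x^0\in\R_\cP,\qquad \Pi\R_\cP\subseteq\R_\cP,\qquad \Pi\nabla J(z)\in\R_\cP\ \text{ for all }z\in Z .
\end{equation}
For a QP, this holds if and only if $\cP$ is equitable for $M=\Pi(Q+I)\Pi$ and both $x^0$ and $g=\Pi(2Qx^0+c)$ lie in $\R_\cP$.
\end{theorem}

\begin{proof}
The affine hull of $\cD$ is $H=x^0+L$, and $X=X^\cP$ maps the box into itself. Hence $X\cD\subseteq\cD$ if and only if $XH\subseteq H$. By the least-norm principle, this means $Xx^0=x^0$ and $XL\subseteq L$. Since $X$ and $\Pi$ are orthogonal projections, each of $XL\subseteq L$ and $\Pi\R_\cP\subseteq\R_\cP$ is equivalent to $X\Pi=\Pi X$. So (b$'$) amounts to the first two conditions in \eqref{eq:std}.

Assume these two. Averaging a feasible point that satisfies the bounds strictly gives another such point, now in $Z$. Hence no bound belongs to $T$, and
\begin{equation}\label{eq:open}
Z\text{ contains a nonempty relatively open subset of }H\cap\R_\cP=x^0+\Pi\R_\cP .
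\end{equation}
Writing each equation as two inequalities, we get $K=L^\perp$. So (a$'$) reads $\Pi(X-I)\nabla J(z)=0$ on $Z$. As $X$ and $\Pi$ commute, this is the third condition.

For a QP, $\Pi\nabla J(x^0+\Pi v)=g+2\Pi Q\Pi v$ is affine in $v$. By \eqref{eq:open}, the third condition then says that $g\in\R_\cP$ and that $X$ commutes with $\Pi Q\Pi$. Finally, $X$ commutes with both $\Pi$ and $\Pi Q\Pi$ if and only if it commutes with their sum $M$. Indeed, $Q+I$ is positive definite, so $M$ has range $L$, and $XM=MX$ forces $XL\subseteq L$.
\end{proof}

The matrix $M$ is usually dense even when $Q$ is sparse, so forming it would forfeit the speed of color refinement. We can avoid this because $M$ is sparse up to a term of low rank.

\begin{theorem}\label{thm:fast}
For a convex QP in standard form, $\cP^*$ can be computed deterministically with $O((k+1)^2(\operatorname{nnz}(Q)+n)\log^2n)$ arithmetic operations and comparisons.
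\end{theorem}

\begin{proof}
Let $S=Q+I$ have $s\le\operatorname{nnz}(Q)+n$ nonzeros. Then
\[
M=S-W(ES)-(\Pi SW)E=S+UV^T,
\]
where $U$ and $V$ have $2k$ columns. They can be computed, along with $x^0$ and $g$, in $O((k+1)^2s)$ operations. By Thm.~\ref{thm:std}, we must split $\cP_0$ by $x^0$ and $g$ and then find the coarsest refinement $\cP$ with $M\R_\cP\subseteq\R_\cP$.

({\bf refinement}): Put copies of the initial classes in a queue. Repeatedly remove a set $B$ and split $\cP$ by $w=M\one_B$, where $\one_B$ is the indicator vector. For each class that splits, enqueue copies of all its parts except one largest part. At all times, the indicators of the sets enqueued so far span $\R_\cP$. Hence $M\R_\cP\subseteq\R_\cP$ once the queue is empty. By induction $\one_B\in\R_{\cP^*}$, so $w\in\R_{\cP^*}$ and $\cP^*$ always refines $\cP$. The output is therefore $\cP^*$. Each index lies in at most $1+\log_2n$ enqueued sets, since its class at least halves whenever it is enqueued again.

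({\bf one split}): We must split by $w$ without listing its entries. Store the indices in an array in which every class is a segment. For neighbors $i,j$ in the array, let $\delta$ be the difference of rows $i$ and $j$ of $U$, as a column vector, if they are in the same class, and let $\delta=0$ otherwise. Keep a balanced binary tree over the $n-1$ neighboring pairs, in which each node stores $\sum\delta\delta^T$ over its leaves. Changing a leaf costs $O(\eta)$, where $\eta=(k+1)^2\log n$. Given a vector $\alpha$, we have $\alpha^T(\sum\delta\delta^T)\alpha=\sum(\delta^T\alpha)^2$. By descending only into nodes where this is positive, we list the pairs with $\delta^T\alpha\neq0$ at cost $O(\eta)$ each, plus one test at the root.

Write $w=y+U\alpha$ with $y=S\one_B$ and $\alpha=V^T\one_B$. Computing $y$ and $\alpha$ costs $O(s_B+(k+1)|B|)$, where $s_B$ counts the nonzeros of $S$ in the columns $B$. Cut the array between neighbors of the same class whenever $\delta^T\alpha\ne0$ or one of them lies in the support of $y$. Then $w$ is constant on every resulting piece, and classes without a cut need no work. In the other classes, evaluate $w$ once per piece, sort the values and add up the lengths. This gives the new parts and their sizes.

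Let $\mu$ be the number of indices outside the chosen largest parts. A cut that does not touch the support of $y$ separates different values of $w$, so it touches one of these $\mu$ indices. There are thus at most $2(s_B+\mu)$ cuts. We relabel the $\mu$ indices and move them, part by part, to the ends of their segments. This takes $\mu$ swaps and changes $O(\mu)$ leaves. The whole split costs $O(\eta(s_B+|B|+\mu))$. By the bound on enqueued sets, the terms $s_B+|B|+\mu$ sum to $O((s+n)\log n)$ over the run.
\end{proof}

Thm.~\ref{thm:std} also applies beyond QPs, for instance to logistic regression. \citet{zhu} derive sufficient conditions model by model. For analytic objectives, gradient evaluations alone yield the optimal partition.

\begin{proposition}\label{prop:analytic}
Consider a program in standard form with $J$ convex and real-analytic on $\R^n$. Let $\cP$ be $\cP_0$ split by $x^0$. Repeatedly draw a standard Gaussian $v\in\R_\cP$ and split $\cP$ by $\Pi v$ and $\Pi\nabla J(x^0+\Pi v)$, until a round changes nothing. In exact arithmetic this takes at most $|\cP^*|$ rounds and returns $\cP^*$ with probability one.
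\end{proposition}

\begin{proof}
By \eqref{eq:std}, \eqref{eq:open} and the identity theorem, a refinement $\cP$ of $\cP_0$ with $x^0\in\R_\cP$ is robust if and only if both vectors lie in $\R_\cP$ for every $v\in\R_\cP$. Applied to $\cP^*$, this shows by induction that $\cP^*$ refines every iterate. Each round but the last adds a class, which bounds the number of rounds. If an iterate is not robust, the vectors $v$ that cause no split form the zero set of a nonzero analytic map on $\R_\cP$, and this set has measure zero. So the output is almost surely robust, and then it equals $\cP^*$.
\end{proof}

\head{Inequalities and Certified Partitions:}
We return to QPs with $\cD=\{x:Ax\le b\}$ and an arbitrary $\cP_0$. Condition (a$'$) asks for multipliers $\lambda$ at every point of $Z$. We obtain a tractable condition by asking that they depend affinely on the point.

Let $T_0$ be the set of constraints that are tight on all of $\cD$, and let $N$ be the span of the $a_i$ with $i\in T_0$. These constraints define the affine hull of $\cD$, so $N$ consists of the vectors $v$ for which $v^Tx$ is constant on $\cD$. For $\cP$ satisfying (b$'$), let $\cK_\cP$ be the set of maps
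\[
Z\to\R^n,\qquad z\mapsto\sum_{i\in T}\lambda_i(z)a_i ,
\]
where every $\lambda_i$ is affine and $\lambda_i\ge0$ on $Z$ for $i\notin T_0$. Equivalently, $\cK_\cP$ consists of the finite sums of maps $z\mapsto\varphi(z)v$ with $\varphi$ affine, where either $v\in N$, or $v\in K$ and $\varphi\ge0$ on $Z$. By \eqref{eq:normal} we have $N\subseteq K$, so these maps take values in $K$. We call $\cP$ {\bf certified} if (b$'$) holds and the restriction of $(X^\cP-I)\nabla J$ to $Z$ lies in $\cK_\cP$. Thus
\[
\text{equitable}\ \Longrightarrow\ \text{certified}\ \Longrightarrow\ \text{robust}.
\]

\begin{theorem}\label{thm:poly}
For a rational convex QP, one can compute in polynomial time a certified refinement $\cP^\circ$ of $\cP_0$ that is refined by all certified refinements of $\cP_0$. We have $\cP^\circ=\cP^*$ in each of the following cases.
\begin{enumerate}
\item $X^{\cP^*}$ commutes with $Q$. This covers all LPs, and all QPs with $Q=I$.
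\item $\R_{\cP^*}$ meets the relative interior of $\cD$.
\item $\cD$ is nondegenerate: at each point of $\cD$, the tight rows outside $T_0$ are linearly independent modulo $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with $\cP=\cP_0$. We maintain that every certified refinement $\cP'$ of $\cP_0$ refines $\cP$. Write $X=X^\cP$, and use primes for the objects attached to $\cP'$. Each round performs one of the following two steps.

({\bf feasibility step}): Decide with $m$ linear programs whether $X\cD\subseteq\cD$. If not, we obtain $x\in\cD$ of polynomial size with $Xx\notin\cD$. The polyhedron $\{y\in\cD:Xy=Xx\}$ is nonempty, misses $\R_\cP$, and is mapped into itself by every $X'$. Splitting by its least-norm point adds a class and keeps the invariant.

({\bf objective step}): Now let $X\cD\subseteq\cD$. Compute $T$ and $T_0$ by linear programming, and compute an affine basis $z_0,\dots,z_q$ of the affine hull $\{z\in\R_\cP:a_i^Tz=b_i\text{ for }i\in T\}$ of $Z$. An affine map $\sigma$ on $Z$ extends uniquely to this hull. We identify it with the matrix $[\sigma(z_0),\dots,\sigma(z_q)]$ and use the Frobenius norm. Let
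\[
\Sigma=\nabla J|_Z+\cK_\cP .
\]
By the Farkas lemma in $\R_\cP$, the nonnegative affine functions on $Z$ are the functions $\nu_0+\nu^T(b-Az)$ with $\nu_0\ge0$ and $\nu\ge0$. So $\Sigma$ is an explicit affine image of a polyhedron in $O(m^2+mn)$ variables. It is nonempty, closed and convex, and its least-norm element $\sigma^*$ is found by one convex QP. Split $\cP$ by all columns of $\sigma^*$, and stop if nothing changes.

To see that this keeps the invariant, we show that $X'\Sigma\subseteq\Sigma$. Let $z^\circ$ be in the relative interior of $Z$. Since $X'z^\circ=z^\circ$, we have $(X'v)^T(x-z^\circ)=v^T(X'x-z^\circ)$. Together with $X'\cD\subseteq\cD$ and \eqref{eq:normal}, this gives $X'K\subseteq K$ and $X'N\subseteq N$. Hence $X'\cK_\cP\subseteq\cK_\cP$. Next, $Z\subseteq Z'$ and thus $T'\subseteq T$, so every map in $\cK_{\cP'}$ restricts to a map in $\cK_\cP$. As $\cP'$ is certified, this applies to $(X'-I)\nabla J$. For $\kappa\in\cK_\cP$ we conclude that, on $Z$,
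\[
X'(\nabla J+\kappa)=\nabla J+(X'-I)\nabla J+X'\kappa\in\Sigma .
\]
Left multiplication by $X'$ is an orthogonal projection for the Frobenius inner product. By the least-norm principle, all columns of $\sigma^*$ lie in $\R_{\cP'}$, as required.

({\bf termination}): Suppose nothing changes, and write $\sigma^*=\nabla J+\kappa$ with $\kappa\in\cK_\cP$. Then $X\sigma^*=\sigma^*$, so $(X-I)\nabla J=\kappa-X\kappa$ on $Z$. For $i\in T$ and $x\in\cD$ we have $Xx\in Z$ and hence $a_i^TXx=b_i$. Thus $Xa_i\in N$, which gives $-X\kappa\in\cK_\cP$. So $\cP$ is certified, and by the invariant it is the required $\cP^\circ$. There are at most $n$ rounds. Each depends only on the input and the current partition, so the sizes of the numbers do not accumulate.

({\bf optimality}): Since $\cP^\circ$ is robust, it suffices to show that $\cP^*$ is certified. Take $\cP=\cP^*$. By Thm.~\ref{thm:main}, the affine map $h=(X-I)\nabla J$ sends $Z$ into $K$. In case~1, $h$ equals the constant $(X-I)c$ on $Z$, so constant multipliers work. In case~2, $T=T_0$, so $h$ is an affine map into $N$, and every such map lies in $\cK_\cP$. In case~3, the coefficients of $h(z)$ on the rows in $T\setminus T_0$ are uniquely determined. They are therefore affine in $z$, and they are nonnegative on $Z$ because $h(z)\in K$. What remains of $h$ is an affine map into $N$.
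\end{proof}

Unlike the algorithm of Thm.~\ref{thm:fast}, this one solves auxiliary LPs and QPs. We do not claim that it speeds up a single solve. Its output can be reused for all costs in $c+\R_{\cP^\circ}$.

Reflections need no new argument. The equivalences in Thm.~\ref{thm:main} use only that $X$ is an orthogonal projection. The rest of that theorem and Thm.~\ref{thm:poly} carry over to the subspaces defined by equations $x_i=\pm x_j$, with $i=j$ allowed. Splitting by $v$ then means keeping those equations that hold on the current subspace and at $v$, and there are at most $n+1$ rounds.

\head{Limits of Efficient Lifting:}
The optimality statement in Thm.~\ref{thm:poly} does not extend to all QPs, whichever polynomial-time algorithm is used, unless $\mathrm{P}=\mathrm{NP}$. Here $\cP_0$ has one class.

\begin{theorem}\label{thm:hard}
Deciding whether a given partition is robust for a rational convex QP is coNP-complete. For fixed $0<\varepsilon<1$, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a robust partition with at most $n^{1-\varepsilon}|\cP^*|$ classes. Both statements hold even if $Q$ is positive definite and $\cD$ is bounded.
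\end{theorem}

\begin{proof}
({\bf membership}): Linear programming tests (b$'$) and finds $T$. The polyhedron $Z$ is generated by finitely many points and recession directions, each of polynomial size \citep[Thm.~10.2]{schrijver}. As $K$ is a closed convex cone, (a$'$) fails if and only if $(X-I)(2Qz+c)\notin K$ for a point $z\in Z$, or $(X-I)Qr\notin K$ for a recession direction $r$ of $Z$. The witness can be taken among the generators, and linear programming verifies it.

({\bf hardness}): Take a graph with vertices $1,\dots,p$, with $q$ edges $ij$ (where $i<j$), and with maximum cut size $\gamma$. Deciding whether $\gamma>\beta$ for a given integer $\beta$ is NP-complete \citep{gjs}. Let $R\ge2$ be an integer. The variables are $z_1,\dots,z_p$ and a group $\cU$, which consists of $u_0$, one variable $u_{ij}$ per edge, and $v_1,\dots,v_R$. Abbreviate $\zeta_i=z_i-3i$, $w_{ij}=u_{ij}-u_0$ and $\tau=v_1-u_0$. We require that the variables in $\cU$ sum to zero and that
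\[
0\le\zeta_i\le1,\qquad 0\le\tau\le1/R,\qquad-\tau\le w_{ij}\le\tau,\qquad v_r-u_0=r\tau\quad(1\le r\le R).
\]
The variables in $\cU$ are within $1$ of $u_0$ and have mean zero, so they lie in $[-2,2]$ and $\cD$ is bounded. The objective is
\[
J(x)=(4q+1)\|x\|^2+\beta\tau+\sum_{ij}w_{ij}(\zeta_i-\zeta_j).
\]
The last sum has $4q$ quadratic monomials, each at most $\|x\|^2$ in absolute value, so $Q$ is positive definite.

Let $\cP$ consist of $\cU$ and the singletons $\{z_i\}$. On $\cD$, averaging keeps $z$ and sets the part $x_\cU$ to zero. This preserves feasibility, and
\[
J(x)-J(Xx)=(4q+1)\|x_\cU\|^2+\beta\tau+\sum_{ij}w_{ij}(\zeta_i-\zeta_j).
\]
The convex function $\sum_{ij}|\zeta_i-\zeta_j|$ attains its maximum over $[0,1]^p$ at a vertex, so that maximum is $\gamma$. If $\gamma\le\beta$, the difference above is at least $(\beta-\gamma)\tau\ge0$. If $\gamma>\beta$, let $\zeta$ be the indicator of one side of a maximum cut and put $w_{ij}=-\tau(\zeta_i-\zeta_j)$. This determines a feasible point in which $x_\cU$ is proportional to $\tau$. The difference is then $(\beta-\gamma)\tau+O(\tau^2)$, which is negative for small $\tau>0$. By Thm.~\ref{thm:main}, $\cP$ is robust if and only if $\gamma\le\beta$. Taking $R=2$ proves the first claim.

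({\bf gap}): Suppose a robust partition $\cP'$ puts two of the variables $v_r$ in one class. Each $z_i$ is a singleton of $\cP'$, because $\R_{\cP'}$ meets $\cD$ and the range of $z_i$ is disjoint from the ranges of all other variables. For $x\in\cD$, the feasible point $X^{\cP'}x$ has two equal coordinates $v_r$. It therefore has $\tau=0$, and its $\cU$-part vanishes. So $X^{\cP'}x=Xx$ on $\cD$, and $\cP$ is robust.

Consequently $|\cP^*|\le p+1$ if $\gamma\le\beta$, while every robust partition has at least $R$ classes if $\gamma>\beta$. Choose $R=(2(p+q+2))^{\lceil1/\varepsilon\rceil}$. Then $n=p+q+1+R\le2R$ and $(p+1)n^{1-\varepsilon}<R$, so the supposed algorithm would distinguish the two cases.
\end{proof}

\section{Illustration}

The running example gains from constraints that are tight on $Z$. We now ask {\bf (Q)}: can the gain be as large when the lifted program meets the relative interior of $\cD$? We answer with two exact calculations; we have not run numerical experiments.

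First, consider the dual SVM with Gram matrix $G$, labels $y\in\{\pm1\}^n$ of both signs, and $\Lambda=\operatorname{diag}(y)$. It minimizes $\frac12x^T\Lambda G\Lambda x-\one^Tx$ subject to $y^Tx=0$ and $0\le x\le C$, where $C>0$. This is a standard form with $k=1$, so Thm.~\ref{thm:fast} finds $\cP^*$ in time near-linear in the size of $G$. With $\Gamma=I-\frac1n\one\one^T$ we have $x^0=0$, $\Pi=\Lambda\Gamma\Lambda$, $g\in\operatorname{span}\{\one,y\}$ and $\Pi Q\Pi=\frac12\Lambda\Gamma G\Gamma\Lambda$. If $\cP$ separates the labels, then $X^\cP$ commutes with $\Lambda$ and $\Gamma$. By Thm.~\ref{thm:std}, such a partition is robust exactly when it is equitable for the \emph{centered} Gram matrix $\Gamma G\Gamma$.

For instance, take the linear kernel with positive examples $(j,1)$ and negative examples $(j,0)$, where $j=1,\dots,n/2$. The vector $Q\one$ is a nonzero multiple of the indicator $\one_+$ of the positive examples, and $Q\one_+$ has distinct entries within each label. So (a) forces $n$ classes. Yet one class is robust. The quadratic term is half the squared norm of $\big(\sum_jj(x_j^+-x_j^-),\sum_jx_j^+\big)$, and averaging a feasible $x$ sets the first coordinate to zero while preserving the second, the sum $\one^Tx$, and feasibility.

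Second, let $Q$ be the Laplacian of any graph and let $c$ be constant. Impose $0\le x\le1$ and $x_j-x_i\le b_{ij}$ for $i\ne j$, with pairwise distinct $b_{ij}\in(0,1)$. In (b), every difference constraint must form its own class of $\cQ$. Its row then lies in $\R_\cP$, which forces $n$ classes. On the other hand, the partition with one class satisfies (a). It also satisfies (b$'$), because all constant vectors in the box are feasible. The algorithm of Thm.~\ref{thm:poly} returns it.

Both programs shrink from $n$ variables to one, so the answer to {\bf (Q)} is yes.

\section{Conclusions}

We have replaced the sufficient condition of \citet{mkk} by an exact criterion for robust lifting and shown that there is always a unique best robust partition. It can be computed in near-linear time for standard-form QPs with few equations, and in polynomial time for all LPs and all nondegenerate QPs. For general convex QPs it is hard even to approximate. It remains to measure the additional compression on benchmark instances, and to find out which nonlinear constraints admit an analogue of Thm.~\ref{thm:poly}.

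\end{document}
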